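# Active clustering with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Active Clustering Problem, $N$ arms with $d$-dimensional subGaussian feedback form $K$ hidden groups of equal means, and a learner must recover the groups with few pulls. Thuot, Carpentier, Giraud and Verzelen showed that restricting the learner to polynomial time costs nothing. We ask what it costs to restrict its memory. With separation $\Delta$, noise level $\sigma$ and $S$ bits of memory, $K\lesssim S\le Kd$, we prove that the minimax budget is
$$N+\frac{\sigma^2}{\Delta^2}\,dK\left[\frac NS+\sqrt{\frac NS}\right]$$
up to logarithmic factors. (i) The lower bound is unconditional and covers all adaptive strategies. (ii) It is attained in polynomial time by sketching the observations. Hence the optimal budget requires about $Kd$ bits. When $d\ge N$ and the memory has the size of one observation, the best active strategy falls back to the polynomial-time batch rate.

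## 1 Introduction

In the **Active Clustering Problem (ACP)** of Yang, Zhong and Tan [1], a learner repeatedly picks one of $N$ arms and observes its $d$-dimensional mean, corrupted by noise of level $\sigma$. The means take $K$ distinct values, at mutual distance at least $\Delta$. The learner must find which arms share a mean, with error probability at most $\delta$. For groups of comparable sizes, Thuot, Carpentier, Giraud and Verzelen [2] proved that the minimal number of pulls, or *budget*, is of order
$$N+\frac{\sigma^2}{\Delta^2}\Big[N\log(N/\delta)+\sqrt{dKN\log(N/\delta)}\Big].\tag{1}$$
Their polynomial-time algorithm ACB attains it. By comparison, when $d\ge N$, uniform sampling followed by a standard polynomial-time batch method uses a budget of order
$$N+\frac{\sigma^2}{\Delta^2}\sqrt{dK^2N}.\tag{2}$$
Low-degree lower bounds suggest that no efficient batch method does much better when $K\le\sqrt N$ [3]. Active sampling thus removes a barrier on running time.

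**The memory of the learner.** ACB keeps estimates of all $K$ centers, that is, about $Kd$ numbers. In high dimension these estimates consist mostly of noise, and they are far larger than the answer, which fits in $N\log_2K$ bits. An active learner has many ways to economize. It can discard a center and measure it again later, treat a few groups at a time, store sums of centers, or decide what to keep from what it has seen. Two questions arise.

1. Can the budget (1) be reached with much less than $Kd$ bits?
2. What is the minimal budget with $S$ bits?

**Contributions.** Define
$$\mathcal B(S)=\frac{\sigma^2}{\Delta^2}\,dK\left[\frac NS+\sqrt{\frac NS}\right].\tag{3}$$

1. We prove that every strategy with $S\gtrsim K$ bits needs $N+\mathcal B(S)$ pulls, up to logarithmic factors (Theorem 3.1). Neither its running time nor its sampling rule is restricted. Since $N+\mathcal B(Kd)$ is the rate (1) without its logarithms, the answer to the first question is no, unless the trivial term $N$ dominates (1).
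2. We give a polynomial-time algorithm that attains this budget, up to logarithmic factors, for all $K\lesssim S\le Kd$ (Theorem 4.1). It is a version of ACB run on a random sketch of dimension about $S/K$. So none of the devices listed above improves on plain dimension reduction.

The lower bound is the main result.

**Related literature on the ACP.** Later work treats general matching problems [4], cheaper sampling rules [5], feedback on single features [6] and kernel embeddings [7]. To our knowledge, no trade-off between budget and memory was known. For bandits with scalar rewards, memory limits have been studied in best-arm identification [8] and in batched regret minimization [9].

**Related literature on memory lower bounds.** The closest results concern labelled data. Brown, Bun and Smith [10] show that learning $K$ Boolean subpopulations from a random stream, with $n$ labelled examples of each, needs $\tilde\Omega(Kd/n)$ bits. Feldman, Kornowski and Lyu [11] show that a classifier trained on $n$ points of a Gaussian cluster, at separation $d^{1/4}$, must retain $\Omega(d/n)$ bits, and they extend this to several clusters. Hadar, Liu, Polyanskiy and Shayevitz [12] determine the communication needed to estimate a correlation between two parties. Other trade-offs concern parities [13], correlated coordinates [14], planted structures [15] and non-isotropic Gaussian mixtures [16].

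In these works the learner does not choose its samples. In the ACP it may devote all its memory to one arm for as long as it likes, and its schedule may depend on the hidden partition through past observations. Dealing with this freedom is the main task of our proof. The classical tools that we use are credited in Section 3.

**Outline.** Section 2 defines the model. Section 3 gives the lower bound and Section 4 the algorithm. Section 5 discusses consequences and limitations. Full proofs are in the appendices.

## 2 Setting and notation

**Environments.** A pull of arm $a\in[N]$ returns a fresh vector $X\in\mathbb R^d$ with mean $\mu_a$, such that $\mathbb E e^{\langle u,X-\mu_a\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Let $\mathcal E$ be the class of environments in which:

- the means take exactly $K$ values, called centers, at mutual distance at least $\Delta$;
- each group contains at least $\theta N$ arms;
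- $\|\mu_a\|\le R$ for all $a$.

The last condition lets us count memory in bits, and $R$ enters only through logarithms. The noise assumption of [2] implies ours, and our lower bound uses $\mathcal N(\mu_a,\sigma^2I_d)$ arms. Both theorems therefore also hold under that assumption.

Throughout, $K\ge2$, $N\ge 2K\vee36$, $\delta\le1/10$, $\theta\le\lfloor N/K\rfloor/N$ and $R\ge2\Delta$. The learner knows all the parameters. We write
$$\Lambda=\log\frac{Nd(R+\sigma)}{\delta\Delta},$$
and $c,C$ denote positive numerical constants that may change from line to line.

**Strategies with bounded memory.**

**Definition 2.1.** An *$S$-bit strategy* has states $M_t\in\{0,1\}^S$, with $M_0$ fixed. At time $t\ge1$ it pulls $A_t=a_t(M_{t-1})$, observes $X_t$, and moves to $M_t=F_t(M_{t-1},X_t)$. It then appends a possibly empty word $o_t(M_t)$ over $[K]$ to a write-only output. The budget $\tau$ is the first time at which $N$ letters have been written, and the $a$-th letter is the label of arm $a$. The maps $a_t,F_t,o_t$ are arbitrary measurable maps. They may depend on a random seed, which is not counted in the memory.

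This model includes strategies that keep the partition in memory and print it at the end. A strategy is *$\delta$-PAC* if, on every $\nu\in\mathcal E$, its labels induce the true partition with probability at least $1-\delta$. We study
$$T^*_S=\inf_{\pi}\ \sup_{\nu\in\mathcal E}\ \mathbb E_{\pi,\nu}[\tau],$$
where the infimum runs over $\delta$-PAC $S$-bit strategies.

## 3 Lower bound on the budget

**Theorem 3.1.** *If $d\ge32\log(4K)$ and $S\ge K\Lambda$, then*
$$T^*_S\ \ge\ cN+\frac{c}{\Lambda^3}\,\mathcal B(S).$$

The term $\sqrt{N/S}$ in (3) dominates when $S\ge N$, roughly when the memory can hold the answer. The term $N/S$ dominates otherwise.

*Sketch of proof.* Let $\sigma=1$, and draw the centers from $\mathcal N(0,\rho^2I_d)$ with $\rho^2=\Delta^2/d$. The partition is then visible only through a covariance $\rho^2I_d$ between pulls from the same group. We erase most of these covariances and show that a learner with little memory barely notices.

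We cannot erase all of them. A learner that pulls two arms many times in quick succession does detect whether their means agree. We therefore run a *merging process* alongside the learner. Each pair of times $s<t$ triggers the question "are $A_s$ and $A_t$ in the same group?", with probability inversely proportional to the dyadic distance between $s$ and $t$. A positive answer merges the two arms, and their later pulls keep their covariance with all pulls of both. The remaining covariances between distinct arms are erased.

The erased experiment can be simulated from the answers alone. It uses only $cNK$ questions on average, so it reveals the partition with probability at most $e^{-cN}$. On the other hand, a group can undergo only $N/K$ merges. Whatever the learner does, this limits the number of erased pairs in *each* group at *each* time scale. A comparison lemma converts that limit into a bound on the ratio of the success probabilities in the two experiments. This gives the term $\sqrt{N/S}$. Since the success probability is exponentially small, the argument also applies to each batch of about $S$ output labels, which gives the term $N/S$. ∎

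The comparison lemma combines Gaussian interpolation [17] with the entropy proof of the level-one inequality [18]. It draws on the use of second-order Fourier bounds in pseudorandomness [19] and on the dyadic recursion of [20]. The need for $\Omega(NK)$ same-group questions is well known [21], and the splitting into batches is due to Borodin and Cook [22]. We believe that the merging process, and its use to control adaptive schedules, are new.

## 4 Sketched ACB and upper bound on the budget

The two phases below, the distance statistic and the unequal sample sizes come from ACB [2]. We add a standard sign sketch [23, 24] and finite precision. Fix $m\in[d]$ and set
$$L=\lceil\log(N/\delta)\rceil,\qquad \ell=400L,\qquad p=\lceil d/m\rceil,\qquad D=m\ell,\qquad \Delta_1^2=\frac{\Delta^2}{48p},$$
$$U=\lceil 2L/\theta\rceil,\qquad n(x)=\Big\lceil C_1\frac{\sigma^2}{\Delta_1^2}L\big(1+\sqrt{mx}\big)\Big\rceil,$$
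where $C_1$ is a large numerical constant.

**Sketching.** Split $[d]$ into blocks $P_1,\dots,P_m$ of size at most $p$. Draw independent vectors $\epsilon_1,\dots,\epsilon_\ell\in\{\pm1\}^d$, each with 4-wise independent uniform entries. Define $\Phi:\mathbb R^d\to\mathbb R^D$ by
$$(\Phi x)_{r,i}=(p\ell)^{-1/2}\sum_{j\in P_i}\epsilon_{r,j}x_j .$$

**Estimating distances.** To *measure arm $a$ with size $n$* is to pull it $2n$ times and form two independent averages $\hat y_a,\hat y'_a$ of $n$ sketched observations. Entries are rounded as described in Appendix B. Two measurements are compared through $\hat d_{ab}=\langle\hat y_a-\hat y_b,\hat y'_a-\hat y'_b\rangle$.

**Algorithm (Sketched ACB).**

1. *Representatives.* Start with an empty list. Repeat $U$ times, or until the list has $K$ entries:
   - Draw a uniform arm $a$ and measure it with size $n(1)$.
   - If $\hat d_{ab}>\Delta_1^2/2$ for every entry $b$ of the list, measure $a$ afresh with size $n(N/K)$ and add this measurement to the list.
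2. *Classification.* For $a=1,\dots,N$, measure $a$ with size $n(K/N)$ and write the index of the entry $b$ that minimizes $\hat d_{ab}$.

**Theorem 4.1.** *There is a numerical constant $C_2$ such that the following holds. Let $\theta\ge1/\sqrt{KN}$ and $S\ge C_2K\Lambda^2$, and take $m=d\wedge\lfloor S/(C_2K\Lambda^2)\rfloor$. Then Sketched ACB is $\delta$-PAC on $\mathcal E$ and uses at most $S$ bits, including its seeds and counters. It takes polynomial time per pull, and almost surely*
$$\tau\le C\Lambda N+C\Lambda^3\,\mathcal B(S\wedge Kd).$$

## 5 Discussion

**Optimality.** For $\theta\ge1/\sqrt{KN}$ and $C_2K\Lambda^2\le S\le Kd$, the two theorems give
$$c\Lambda^{-3}\big(N+\mathcal B(S)\big)\ \le\ T^*_S\ \le\ C\Lambda^{3}\big(N+\mathcal B(S)\big).$$
The condition on $d$ in Theorem 3.1 is automatic in this range, for $C_2$ large. When $S\ge Kd$, Theorem 4.1 recovers (1) up to logarithmic factors.

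**The memory of ACB is necessary.** For $S\le Kd$ we have $\mathcal B(S)\ge\sqrt{Kd/S}\,\mathcal B(Kd)$. Under the assumptions of Theorem 3.1, a $\delta$-PAC strategy with expected budget at most $A\,\mathcal B(Kd)$, where $A\ge1$, therefore needs
$$S\ge \frac{c\,Kd}{A^2\Lambda^6}.$$
This holds in low and in high dimension.

**Comparison to batch clustering.** Let $d\ge N$, and let the memory have the size of one observation, so that $S=d$ up to logarithmic factors. Then
$$\mathcal B(d)\asymp\frac{\sigma^2}{\Delta^2}\sqrt{dK^2N},$$
which is the rate (2). The factor $\sqrt K$ that ACB gains over (2) thus requires a factor $K$ in memory. The rate (2), a conjectured barrier for polynomial time in the batch setting, is a proven barrier for linear memory in the active setting.

**Conclusion and limitations.** Active sampling removes the computation-information gap for time, but a gap remains for memory, and (3) gives its size. Our bounds are tight only up to powers of $\Lambda$. They do not cover memories smaller than about $K$ bits, and the upper bound excludes extremely unbalanced groups. Definition 2.1 also has the labels written in the order of the arms. This is no restriction once $S\gtrsim N\log K$, since the labels can be buffered. For smaller $S$, we have not proved the term $N/S$ for strategies that choose the order of their outputs.

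## A Proof of the lower bound

By rescaling, assume $\sigma=1$, and set $\rho^2=\Delta^2/d$.

### A.1 Reduction to a core problem

Let $n$ be a positive multiple of $K$. The *core problem of size $n$* has $K+n$ arms. Its label vector $z$ is uniform on the set $\mathcal Z_n$ of vectors such that $z_a=a$ for $a\le K$, and each of the next $n/K$ runs of $K$ consecutive arms carries a permutation of $[K]$. The centers $\mu(1),\dots,\mu(K)$ are i.i.d. $\mathcal N(0,\rho^2I_d)$, independent of $z$. Arm $a$ has law $\mathcal N(\mu(z_a),I_d)$. Distinct elements of $\mathcal Z_n$ induce distinct partitions, and
$$|\mathcal Z_n|=\kappa^n,\qquad \kappa=(K!)^{1/K}\ge\sqrt K\vee (K/e).$$

**Proposition A.1.** *There is a numerical constant $c_0>0$ with the following property. Suppose that a deterministic $S$-bit strategy makes $T\ge0$ pulls in the core problem, and that $\hat z$ is a function of $M_T$. Let $\lambda=\log(8n(T+1))$. If*
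$$T\le c_0\,\frac{K}{\rho^2\lambda^2}\sqrt{\frac{n}{S+n\lambda^2}},\tag{4}$$
*then $\mathbb P(\hat z=z)\le2e^{-n/8}$.*

*Proof of Theorem 3.1.* Take a $\delta$-PAC $S$-bit strategy with worst-case expected budget $T_0<\infty$, and let $T=\lfloor10T_0\rfloor$. We may assume $T\le N+dKN/\Delta^2$, since otherwise the claim holds. Thus $\log(T+1)\le C\Lambda$.

Use the core problem of size $n_1=K(\lfloor N/K\rfloor-1)\ge N/3\ge12$, and give label 1 to the leftover arms. By Lemma C.1, this environment lies in $\mathcal E$ with probability at least $1-K^2e^{-d/16}\ge0.9$. By Markov's inequality, the strategy writes a correct output within $T$ pulls with probability at least $0.9\times0.8>0.7$. Fix a seed for which this remains true.

*Step 1: the term $N$.* Fix the centers and the noise sequence. The run is then determined by the labels of the $T$ pulled arms, so at most $K^T$ outputs are possible. Hence $0.7\le K^{T-n_1/2}$, and $T\ge n_1/2-1\ge cN$.

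*Step 2: large memory.* Redirect pulls of leftover arms to arm 1, store the output using $CN\Lambda$ more bits, and rename the labels so that $\hat z_a=a$ for $a\le K$. Since $2e^{-n_1/8}<0.7$, condition (4) must fail for this strategy. Therefore
$$T\ge c\,\frac{K}{\rho^2\Lambda^3}\Big(1\wedge\sqrt{N/S}\Big).\tag{5}$$
Let $n_2$ be the smallest multiple of $K$ such that
$$N^2(T+1)\,2^S\,K!\cdot2e^{-n_2/8}\le1/2.\tag{6}$$
Since $S\ge K\Lambda$, we have $S\le n_2\le CS$. If $n_2>n_1$, then $N\le CS$, and (5) gives $T\ge c\Lambda^{-3}\mathcal B(S)$.

*Step 3: small memory.* Suppose $n_2\le n_1$. After the first $K$ arms, form $r=\lfloor n_1/n_2\rfloor\ge cN/S$ consecutive batches of $n_2$ arms. In a successful run, some batch has at most $T/r$ pulls between the writing of its first label and the writing of its last.

We take a union bound over five items: this batch, the time at which its first label is written, the state at that time, the number of letters written earlier, and the permutation that matches output labels to true labels. There are at most $N^2(T+1)2^SK!$ choices.

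Fix a choice, and condition on the labels outside the batch. These are independent of the centers and of the labels inside the batch. Given the environment, the states form a Markov chain. So the probability of succeeding with this choice is at most the success probability of the following strategy. It starts from the chosen time and state, makes $\lfloor T/r\rfloor$ pulls, and stores the renamed labels of the batch. It replaces each pull of an arm $a$ outside the batch by a pull of arm $z_a\in[K]$.

This is a strategy for the core problem of size $n_2$, with $S+Cn_2\Lambda$ bits. If it satisfied (4), then (6) would bound the total success probability by $1/2$. Hence $T/r\ge cK/(\rho^2\Lambda^3)$. As $N\ge S$ here, we again get $T\ge c\Lambda^{-3}\mathcal B(S)$. ∎

It remains to prove Proposition A.1. For $T=0$, the success probability is at most $\kappa^{-n}\le2^{-n/2}$. Otherwise, we add idle pulls so that $T=2^J$ with $J\ge1$, and we keep the original $\lambda$. Then (4) holds with $2c_0$, and $\log(4nT)\le\lambda$, so $J\le2\lambda$.

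A *dyadic interval of level $j$* is one of the $2^j$ consecutive intervals of length $T2^{-j}$ that partition $[T]$. For $s<t$, let $j(s,t)\in\{0,\dots,J-1\}$ be the level of the smallest dyadic interval containing both. Exactly $T^22^{-j}/4$ pairs have level $j$.

### A.2 A comparison lemma for bounded-memory readers

Let $\mathcal I=\mathcal I_1\sqcup\dots\sqcup\mathcal I_K$ be a set of $T$ *cells*, where cell $i$ holds $y_i\in\mathbb R^d$. A *reader* has states $\xi_t$ in a set of size at most $e^W$, with $\xi_0$ fixed. At step $t\le T$, as a function of $(t,\xi_{t-1})$, it either rejects for good or selects a cell $i_t$. It then computes $\xi_t$ from $(t,\xi_{t-1},y_{i_t})$. It never selects a cell twice. If it has not rejected, its final state decides acceptance. Let $E\subset(\mathbb R^d)^{\mathcal I}$ be the accepted set, assumed to have positive Lebesgue measure.

**Lemma A.2.** *Let $B\in\{0,1\}^{\mathcal I\times\mathcal I}$ be symmetric, with zero diagonal, and block diagonal with respect to $(\mathcal I_k)$. Assume that on every accepting run,*
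$$\sum_{s<t}2^{j(s,t)}B_{i_si_t}\mathbf 1\{i_t\in\mathcal I_k\}\le\Pi\qquad\text{for all }k.\tag{7}$$
*Let $\Sigma_u=\Sigma_0-u\rho^2B\succeq\frac12I$ for $u\in[0,1]$. Let $h(u)=-\log\mathbb P(Y\in E)$, where $Y\sim\mathcal N(0,\Sigma_u\otimes I_d)$. Then*
$$|h'(u)|\le4\rho^2J\sqrt{\Pi\,h(u)\,(W+h(u))}.$$

*Proof. Step 1: differentiation.* Write $Y=V+Z/\sqrt2$, where $V\sim\mathcal N(0,(\Sigma_u-\frac12I)\otimes I_d)$ and $Z$ is an independent standard Gaussian. The function $f(v)=\mathbb P(v+Z/\sqrt2\in E)$ is positive and smooth, with bounded derivatives. For $i\ne i'$,
$$\sum_{l=1}^d\partial_{il}\partial_{i'l}f(v)=2\,\mathbb E\big[\mathbf 1_E\langle Z_i,Z_{i'}\rangle\mid V=v\big].$$
For a centered Gaussian vector $V$ whose covariance $\Gamma_u$ is affine in $u$, the interpolation formula reads $\frac{d}{du}\mathbb Ef(V)=\frac12\sum_{a,b}\Gamma'_{ab}\,\mathbb E\,\partial_a\partial_bf(V)$. Accepting runs read every cell. With $\zeta_t=Z_{i_t}$, we obtain
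$$\frac{d}{du}e^{-h(u)}=-2\rho^2\,\mathbb E[\mathbf 1_E\,\Xi],\qquad \Xi=\sum_{s<t}B_{i_si_t}\langle\zeta_s,\zeta_t\rangle.\tag{8}$$

In Steps 2 to 4 we fix $V=v$, and $\mathbb P$ denotes the conditional law. After a rejection, we complete $(\zeta_t)$ with fresh Gaussian vectors. No cell is read twice, so the $\zeta_t$ are i.i.d. $\mathcal N(0,I_d)$. Moreover, $\xi_t$ is a function of $(t,\xi_{t-1},\zeta_t)$. Put $\mathbb Q=\mathbb P(\cdot\mid E)$ and $h_v=-\log f(v)$.

*Step 2: what a state retains.* Fix a dyadic interval of level $j<J$, with left half $\mathcal L$ and right half $\mathcal R$. Let $t_0=\max\mathcal L$. For a state $\xi$ with $P(\xi):=\mathbb P(\xi_{t_0}=\xi)>0$, define
$$\pi_i=\mathbb P(i\text{ is read in }\mathcal L\mid\xi_{t_0}=\xi),\qquad \bar Z_i=\mathbb E\big[Z_i\mathbf 1\{i\text{ is read in }\mathcal L\}\mid\xi_{t_0}=\xi\big].$$
Cells with $\pi_i=0$ are omitted below. For fixed vectors $\alpha_i$, the variable
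$$\exp\sum_{i\text{ read in }\mathcal L}\big(\langle\alpha_i,Z_i\rangle-\|\alpha_i\|^2/2\big)$$
has mean 1, because $i_s$ is chosen before $\zeta_s$ is seen. Its conditional mean given $\xi_{t_0}=\xi$ is therefore at most $1/P(\xi)$. Jensen's inequality with $\alpha_i=\bar Z_i/\pi_i$ gives
$$\sum_{k}e_k\le2\log\frac1{P(\xi)},\qquad e_k:=\sum_{i\in\mathcal I_k}\frac{\|\bar Z_i\|^2}{\pi_i}.\tag{9}$$
Also $P(\xi)\ge f(v)\,\mathbb Q(\xi_{t_0}=\xi)$, and the entropy of $\xi_{t_0}$ under $\mathbb Q$ is at most $W$. Hence
$$\mathbb E_{\mathbb Q}\log\frac1{P(\xi_{t_0})}\le W+h_v.\tag{10}$$

*Step 3: one dyadic interval.* Acceptance is a function of $\xi_{t_0}$ and $(\zeta_t)_{t>t_0}$. So under $\mathbb Q$, given these variables, the past $(\zeta_s)_{s\le t_0}$ has law $\mathbb P(\cdot\mid\xi_{t_0})$. It follows that
$$\mathbb E_{\mathbb Q}\sum_{s\in\mathcal L,\,t\in\mathcal R}B_{i_si_t}\langle\zeta_s,\zeta_t\rangle=\mathbb E_{\mathbb Q}\sum_{t\in\mathcal R}\langle g_t,\zeta_t\rangle,\qquad g_t:=\sum_iB_{ii_t}\bar Z_i,$$
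where $\bar Z_i$ is evaluated at $\xi_{t_0}$. The vector $g_t$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. If $i_t\in\mathcal I_k$, the Cauchy–Schwarz inequality gives $\|g_t\|^2\le e_k\sum_iB_{ii_t}\pi_i$. Moreover, by (7),
$$\sum_{t\in\mathcal R:\,i_t\in\mathcal I_k}\ \sum_iB_{ii_t}\pi_i=\mathbb E_{\mathbb Q}\Big[\sum_{s\in\mathcal L,\,t\in\mathcal R}B_{i_si_t}\mathbf 1\{i_t\in\mathcal I_k\}\ \Big|\ \xi_{t_0},(\zeta_t)_{t>t_0}\Big]\le2^{-j}\Pi .$$
Together with (9) and (10), this yields
$$\mathbb E_{\mathbb Q}\sum_{t\in\mathcal R}\|g_t\|^2\le2^{1-j}\,\Pi\,(W+h_v).\tag{11}$$

*Step 4: summing over intervals.* Let $\beta_t=\mathbb E_{\mathbb Q}[\zeta_t\mid\zeta_1,\dots,\zeta_{t-1}]$. A law with mean $\beta$ has relative entropy at least $\|\beta\|^2/2$ with respect to $\mathcal N(0,I_d)$. By the chain rule,
$$\sum_t\mathbb E_{\mathbb Q}\|\beta_t\|^2\le2\,\mathrm{KL}(\mathbb Q,\mathbb P)=2h_v.$$
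We have $\mathbb E_{\mathbb Q}\langle g_t,\zeta_t\rangle=\mathbb E_{\mathbb Q}\langle g_t,\beta_t\rangle$, and the $2^j$ intervals of level $j$ are disjoint. By Cauchy–Schwarz and (11), the pairs of level $j$ contribute at most $2\sqrt\Pi\,\psi(h_v)$ to $|\mathbb E_{\mathbb Q}\Xi|$, where $\psi(x)=\sqrt{x(W+x)}$. Thus $|\mathbb E_{\mathbb Q}\Xi|\le2J\sqrt\Pi\,\psi(h_v)$.

*Step 5: averaging over $V$.* Let $\tilde{\mathbb E}$ denote expectation under the law of $V$ reweighted by $f(V)e^{h(u)}$. By (8), $|h'(u)|\le4\rho^2J\sqrt\Pi\ \tilde{\mathbb E}\psi(h_V)$. The function $\psi$ is concave and increasing, and $\tilde{\mathbb E}h_V\le\log\tilde{\mathbb E}[1/f(V)]=h(u)$. The lemma follows. ∎

### A.3 The merging process and the erased experiment

Give each pair $s<t$ the weight
$$q(s,t)=q_0\,2^{j(s,t)},\qquad q_0=\frac{nK}{10JT^2},\qquad\text{so that}\quad\sum_{s<t}q(s,t)=\frac{nK}{40}.$$
Give each group $n/K$ *clocks*, to be used one after another. Their lifetimes $\omega=(\omega_{k,i})$ are i.i.d. standard exponential variables, independent of $z$.

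A path $x=(x_1,\dots,x_T)$ of observations determines the arms $A_t$ and the guess $\hat z(x)$. Given $(x,z,\omega)$, we maintain a partition of the arms into *components*, starting from singletons. At time $t$, we scan the arms $b$ in increasing order. If $b$ is in the group of $A_t$ but not in its current component, we do the following.

1. Add $w_t(b)=\sum_{s<t:\,A_s=b}q(s,t)$ to the charge of the current clock of this group.
2. If the charge now exceeds the lifetime, merge the components of $b$ and $A_t$, and pass to the next clock, with zero charge.

A group has $n/K+1$ arms, so it never needs more clocks. Let $\mathcal C_t$ be the component of $A_t$ after the scan. It depends on $x$ only through $x_1,\dots,x_{t-1}$. Define the $T\times T$ matrices
$$G_{st}=\mathbf 1\{z_{A_s}=z_{A_t}\},\qquad O_{st}=\mathbf 1\{\mathcal C_s\cap\mathcal C_t\ne\emptyset\},\qquad B=G-O.$$
Components are subsets of groups, so $B$ has entries in $\{0,1\}$ and zero diagonal. It marks the pairs whose covariance will be erased.

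Call $\omega$ *good* if all $n$ lifetimes are at most 5. This has probability $(1-e^{-5})^n\ge e^{-n/100}$.

**Lemma A.3.** *If $\omega$ is good, then for all $x$, $z$ and $k$,*
$$\sum_{s<t}2^{j(s,t)}B_{st}\mathbf 1\{z_{A_t}=k\}\le\Pi:=50JT^2/K^2.$$

*Proof.* If $s<t$ and $B_{st}=1$, then $A_s$ is in the group of $A_t$ and outside $\mathcal C_t$. So $q(s,t)$ was charged at time $t$, as part of $w_t(A_s)$, without causing a merge. Such charges total at most 5 per clock, hence at most $5n/K$ per group. Divide by $q_0$. ∎

Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma\otimes I_d)$, with $\phi_\Sigma=0$ if $\Sigma$ is not positive definite. After integrating out the centers, the path has density $x\mapsto\phi_{I+\rho^2G(x,z)}(x)$ given $z$. Define
$$p_{\rm true}(z)=\int_{\hat z(x)=z}\phi_{I+\rho^2G(x,z)}(x)\,dx,\qquad p_{\rm er}(z,\omega)=\int_{\hat z(x)=z}\phi_{I+\rho^2O(x,z,\omega)}(x)\,dx.$$
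Thus $\mathbb P(\hat z=z)=\mathbb E_z\,p_{\rm true}(z)$.

**Lemma A.4.** $\ \mathbb E_{z,\omega}\,p_{\rm er}(z,\omega)\le e^{-0.24n}$.

*Proof.* Fix $x$ and $z$. Exponential variables are memoryless, so each charge $w_t(b)$ causes a merge with probability $1-e^{-w_t(b)}$, conditionally on the earlier outcomes. The sequence $(\mathcal C_t)$ therefore keeps its law if we replace the clocks by the following rule. Mark each pair $s<t$ independently with probability $1-e^{-q(s,t)}$, and let the charge $w_t(b)$ cause a merge if some marked pair $(s,t)$ has $A_s=b$. By Fubini's theorem, $\mathbb E\,p_{\rm er}$ is unchanged.

Fix the marks, and let $Q$ be their number. Consider a simulator that accesses $z$ only through same-group questions. At time $t$ it computes $A_t$ and scans the arms. If $b$ is outside the component of $A_t$ and some marked pair $(s,t)$ has $A_s=b$, it asks whether $z_b=z_{A_t}$, and merges if so. It then knows the leading $t\times t$ block of $I+\rho^2O$. If this block is not positive definite, it gives up. Otherwise it draws $x_t$ from the corresponding Gaussian conditional law given $x_1,\dots,x_{t-1}$. Finally, it returns $\hat z(x)$.

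Along any completed path, the conditional densities multiply to $\phi_{I+\rho^2O}(x)$. So the simulator succeeds with probability $p_{\rm er}$.

It asks at most $Q$ questions, and at most $n$ answers are positive, since each one causes a merge. Once its internal randomness is fixed, its output is a function of the answers. For any $\alpha\in(0,1]$, the number of vectors $z$ on which it succeeds is thus at most
$$\sum_{i\le n}\binom Qi\le\alpha^{-n}(1+\alpha)^Q.$$
Averaging over the marks gives $\mathbb E(1+\alpha)^Q\le\exp\big(\alpha\sum_{s<t} q(s,t)\big)=e^{\alpha nK/40}$. Take $\alpha=\sqrt2/\kappa\le1\wedge(4/K)$ and divide by $|\mathcal Z_n|=\kappa^n$. We obtain $\mathbb E\,p_{\rm er}\le2^{-n/2}e^{n/10}\le e^{-0.24n}$. ∎

### A.4 Comparing the two experiments

**Lemma A.5.** *If (4) holds with $c_0$ small enough, then for every $z$ and every good $\omega$,*
$$p_{\rm true}(z)\le e^{-n}+e^{n/10}\,p_{\rm er}(z,\omega).$$

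*Proof.* Fix $z$ and a good $\omega$. The matrices $G$ and $B$ depend on the path. We split the paths into classes on which they are fixed up to a reordering.

*Step 1: records.* The *record* of a path is the function $\gamma(\mathcal C)=\#\{t:\mathcal C_t=\mathcal C\}$. There are at most $2n$ arms and at most $n$ merges, so at most $(2n)^{2n}$ sequences of merges. Each sequence produces at most $3n$ components, counting the initial singletons. The number of records is therefore at most $(2n)^{2n}(T+1)^{3n}\le e^{3n\lambda}$.

Let $\mathcal X_\gamma$ be the set of paths with record $\gamma$ and $\hat z(x)=z$. Fix a record for which $\mathcal X_\gamma$ has positive measure.

*Step 2: a reader.* Take the cells $\mathcal I=\{(\mathcal C,r):1\le r\le\gamma(\mathcal C)\}$, and let $\mathcal I_k$ consist of those with $\mathcal C$ inside group $k$. The reader has $z,\omega,\gamma$ built in, and it simulates the strategy and the merging process. At step $t$ it computes $\mathcal C_t$ and feeds the first unread cell $(\mathcal C_t,r)$ to the strategy. It rejects if there is no such cell. At the end it accepts if $\hat z=z$. As $|\mathcal I|=T$, every accepted run has record $\gamma$.

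Besides $M_t$, the reader stores:

- the current components, and the number of cells read for each of at most $3n$ sets $\mathcal C$;
- the $K$ current charges, each an integer multiple of $q_0$ and at most $T^3q_0$;
- the number of pulls of each arm in each of the at most $J$ maximal dyadic intervals that make up $[t-1]$.

The last counters can be updated online. They determine $w_t(b)$, because $j(\cdot,t)$ is constant on each of these intervals. Hence we may take $W\le S+Cn\lambda^2$.

*Step 3: fixed covariances.* For cells $i=(\mathcal C,r)$ and $i'=(\mathcal C',r')$, let $G^\gamma_{ii'}$ indicate that $\mathcal C$ and $\mathcal C'$ lie in the same group. Let $B^\gamma_{ii'}$ indicate that they lie in the same group and are disjoint. Set
$$\Sigma_u=I+\rho^2G^\gamma-u\rho^2B^\gamma.$$
By Lemma A.3, condition (7) holds. In particular, each diagonal block of $B^\gamma$ has at most $2\Pi$ nonzero entries, so $\|B^\gamma\|_{op}\le\sqrt{2\Pi}$. By (4), $\rho^2\sqrt{2\Pi}\le1/2$. Since $G^\gamma\succeq0$, we get $\Sigma_u\succeq\frac12I$.

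Let $E$ be the accepted set. The map $y\mapsto(y_{i_1},\dots,y_{i_T})$ is a bijection from $E$ onto $\mathcal X_\gamma$. Its inverse places $x_t$ in the cell $(\mathcal C_t,\#\{s\le t:\mathcal C_s=\mathcal C_t\})$. On each of the finitely many sets where $(i_t)$ is constant, this map permutes coordinates and carries $G^\gamma,B^\gamma$ to $G,B$. In the notation of Lemma A.2, the contributions of $\mathcal X_\gamma$ to $p_{\rm true}$ and $p_{\rm er}$ are therefore $e^{-h(0)}$ and $e^{-h(1)}$.

*Step 4: conclusion.* The records with $h(0)>4n\lambda$ contribute at most $e^{3n\lambda-4n\lambda}\le e^{-n}$ to $p_{\rm true}$. Consider any other record. As long as $h(u)\le5n\lambda$, Lemma A.2 and (4) give
$$|h'(u)|\le4\rho^2J\sqrt{5\Pi n\lambda\,(W+5n\lambda)}\le C\rho^2\frac TK\lambda^2\sqrt{n(S+n\lambda^2)}\le\frac n{10},$$
provided $c_0$ is small enough. So $h$ never reaches $5n\lambda$ on $[0,1]$, and $e^{-h(0)}\le e^{n/10}e^{-h(1)}$. Summing over records proves the lemma. ∎

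*Proof of Proposition A.1.* Average Lemma A.5 over $z$ and over $\omega$ conditioned to be good, and apply Lemma A.4:
$$\mathbb P(\hat z=z)\le e^{-n}+e^{n/10}\,e^{n/100}\,e^{-0.24n}\le2e^{-n/8}.\qquad∎$$

## B Analysis of Sketched ACB

We prove Theorem 4.1.

**Step 1: budget.** We have $U\le3L\sqrt{KN}$ and $p\le2d/m$. So the algorithm makes at most
$$\bar T:=2Un(1)+2Kn(N/K)+2Nn(K/N)\le CLN+C\frac{\sigma^2}{\Delta^2}\frac dm\Big[LN+L^2\sqrt{mKN}\Big]$$
pulls. Since $L\le2\Lambda$ and $m\ge(S\wedge Kd)/(2C_2K\Lambda^2)$, this is at most $C\Lambda N+C\Lambda^3\mathcal B(S\wedge Kd)$.

**Step 2: the sketch.** By Cauchy–Schwarz, $\|\Phi\|_{op}\le1$, so the sketched noise is $\sigma$-subGaussian. Fix $v\ne0$, and let
$$W_r=\sum_i\Big(\sum_{j\in P_i}\epsilon_{r,j}v_j\Big)^2.$$
By 4-wise independence and Minkowski's inequality, $\mathbb EW_r=\|v\|^2$ and $\mathbb EW_r^2\le3\|v\|^4$. The Paley–Zygmund inequality gives $\mathbb P(W_r\ge\|v\|^2/2)\ge1/12$. By Chernoff's bound, this event holds for at least $\ell/24$ values of $r$, except with probability $e^{-\ell/96}$. In that case $\|\Phi v\|^2\ge\|v\|^2/(48p)$.

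The sketched centers are therefore $\Delta_1$-separated, except with probability $K^2e^{-\ell/96}\le\delta/4$.

**Step 3: precision and memory.** Set
$$R_1=R+\sigma\sqrt{2\log(8D\bar T/\delta)},\qquad \eta=\frac{\Delta_1^2}{100DR_1}.$$
Each entry of each sketched observation is clipped to $[-R_1,R_1]$ and rounded to the nearest multiple of $\eta$. With probability at least $1-\delta/4$, no clipping occurs. Rounding then changes each $\hat d_{ab}$ by at most $D(4R_1\eta+\eta^2)\le\Delta_1^2/10$.

A measurement is stored as $2D$ integer sums, each of $C\log(\bar TR_1/\eta)\le C\Lambda$ bits. At most $K+1$ measurements are held at once. The standard 4-wise independent generators need $C\ell\log(2d)$ bits in total, and the counters need $C\Lambda$ bits. The memory is thus at most $C_2Km\Lambda^2\le S$, for a suitable $C_2$. The time bound is clear from the description of the algorithm.

**Step 4: correctness.** For the analysis, draw all $U$ candidates and all possible measurements in advance. The candidates meet every group, except with probability $Ke^{-\theta U}\le\delta/4$.

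Compare a measurement of $a$, of size $n_a\in\{n(1),n(K/N)\}$, with an independent measurement of $b$, of size $n_b=n(N/K)\ge n_a$. Let $w=\Phi(\mu_a-\mu_b)$, and let $e_a,e'_a,e_b,e'_b$ be the errors of the four averages. Before rounding,
$$\hat d_{ab}=\|w\|^2+\langle e_a,e'_a\rangle+r_{ab},$$
$$r_{ab}=\langle w,e_a+e'_a-e_b-e'_b\rangle-\langle e_a,e'_b\rangle-\langle e_b,e'_a\rangle+\langle e_b,e'_b\rangle .$$
There are at most $U(U+N)\le e^{CL}$ such comparisons. Apply Lemma C.2 with $x=CL$, conditionally on $\Phi$ and on the candidates. With probability at least $1-\delta/4$, all the comparisons satisfy
$$|r_{ab}|\le C\sigma\|w\|\sqrt{\frac L{n_a}}+C\frac{\sigma^2L\sqrt m}{\sqrt{n_an_b}}\le\frac{\|w\|\Delta_1+\Delta_1^2}{10},$$
and all the measurements of size $n(1)$ satisfy $|\langle e_a,e'_a\rangle|\le\Delta_1^2/10$. Here we used that $C_1$ is large.

Work on the intersection of the four events above, which has probability at least $1-\delta$. Including rounding, the quantity $\hat d_{ab}-\langle e_a,e'_a\rangle$ is at most $0.2\Delta_1^2$ if $\mu_a=\mu_b$, and at least $0.7\Delta_1^2$ otherwise. Every test of the first phase is thus correct, and the list ends with exactly one arm from each group. In the second phase, $\langle e_a,e'_a\rangle$ does not depend on $b$, so the minimizer is the representative of the group of $a$. ∎

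## C Concentration inequalities

**Lemma C.1** ([25]). *If $Y\sim\chi^2_d$ and $x>0$, then $\mathbb P(Y\le d-2\sqrt{dx})\le e^{-x}$ and $\mathbb P(Y\ge d+2\sqrt{dx}+2x)\le e^{-x}$. In particular, each of the events $\{Y\le d/2\}$ and $\{Y\ge4d\}$ has probability at most $e^{-d/16}$.*

**Lemma C.2.** *Let $Y,Y'\in\mathbb R^D$ be independent, centered and subGaussian, with parameters $a$ and $b$. For $w\in\mathbb R^D$ and $x>0$, each of the bounds*
$$|\langle w,Y\rangle|\le a\|w\|\sqrt{2x},\qquad|\langle Y,Y'\rangle|\le Cab\big(\sqrt{Dx}+x\big)$$
*holds with probability at least $1-2e^{-x}$.*

*Proof.* The first is Chernoff's bound. For the second, let $Z$ be an independent standard Gaussian vector. If $t^2a^2b^2\le1/2$, then
$$\mathbb Ee^{t\langle Y,Y'\rangle}\le\mathbb Ee^{t^2b^2\|Y\|^2/2}=\mathbb Ee^{tb\langle Y,Z\rangle}\le\mathbb Ee^{t^2a^2b^2\|Z\|^2/2}=(1-t^2a^2b^2)^{-D/2}\le e^{Dt^2a^2b^2}.$$
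Chernoff's bound concludes the proof. ∎
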